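# Equal-Force Grasps Without Friction

Claude

*Autonomous unpublished manuscript*

### A Sharp Contact Count for Ovaloids

**Abstract.** Force closure is certified by a positive null combination of contact wrenches of full rank, and the normalized margin of the certificate is largest when all weights are equal. This paper asks how many frictionless contacts a closure grasp with equal forces requires. Eight suffice for every ovaloid (a $C^\infty$ convex body of positive curvature) that is not a solid of revolution. Some of these bodies admit no such grasp with seven contacts. Moreover, $1/8$ is the largest minimum contact weight that can be guaranteed on this class, with any number of frictionless contacts. Eight equal forces also suffice for every smooth solid, convex or not, whose width function has no circle in its level sets at or near the maximum. Every smooth solid satisfies this condition after an arbitrarily small linear compression.

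## 1 Introduction

Optimal-control models of manipulation need a certificate that a grasp holds its object. Kungurtsev [3] uses the smallest weight in a normalized null combination of the contact wrenches. For a box held by two pads with four contacts each, and $L$ friction rays per contact, he shows that this margin attains its upper bound $(8L)^{-1}$. The equal weights come from the reflection symmetries of the box. The rank comes from friction, without which the eight wrenches span only three dimensions. This paper asks whether either ingredient is needed.

A unit frictionless force at a boundary point $\rho_j$ with outward unit normal $n_j$ exerts the wrench $w_j=(n_j\times\rho_j,\,-n_j)$. We call $N$ distinct contacts a *uniform closure grasp* if

$$\sum_{j=1}^N w_j=0,\qquad \operatorname{span}\{w_1,\dots,w_N\}=\mathbb R^6. \tag{1}$$

Such a grasp blocks every infinitesimal motion, and fingers driven by one common pressure can preload it. Clearly $N\ge7$, and a solid of revolution has no such grasp. The question is whether one value of $N$ serves for the other objects.

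Related work on frictionless grasps leaves the force magnitudes free. Mishra, Schwartz and Sharir [7] and Markenscoff, Ni and Papadimitriou [5] show that twelve contacts suffice for piecewise smooth solids without rotational symmetry. Seven suffice under further conditions [5], and for convex polyhedra [6]. The margin in [3] is the min-weight metric, which Li et al. [4] maximize numerically. The first equation of (1) defines an averaging set in the sense of Seymour and Zaslavsky [9], who prove existence on path-connected spaces. Kane [2] bounds the size of such sets through the largest ratio $\sup f/|\inf f|$ among the mean-zero integrands, and shows that this dependence is unavoidable for general function spaces. For grasps, that ratio depends on the object. We know of no earlier object-independent bound for (1).

The result obtained here is that eight contacts suffice for all ovaloids other than solids of revolution, and that eight is optimal for this class. Eight contacts also suffice for nonconvex smooth solids under a condition on their widths near the maximum. The proof seeks four parallel-jaw pairs whose couples cancel. For an ovaloid, failure of this construction forces the width to be rotationally symmetric, and that case is treated separately. Two devices come from earlier work: extremal configurations produce equilibria [1, 5], and splitting a contact raises the rank [5].

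## 2 Background

### 2.1 Contact wrenches and the closure margin

A *smooth solid* $\mathcal B\subset\mathbb R^3$ is a compact domain with $C^\infty$ boundary. It is an *ovaloid* if it is convex and its Gaussian curvature is positive everywhere.

**The finite-ray test.** For a friction coefficient $\mu_f\ge0$ and $L\ge3$, attach to contact $j$ the rays

$$-n_j+\mu_f\bigl(t_{j1}\cos(2\pi\ell/L)+t_{j2}\sin(2\pi\ell/L)\bigr),\qquad \ell=1,\dots,L,$$

where $t_{j1},t_{j2}$ is an orthonormal tangent basis. Their wrenches are the columns of $G_{\rm ray}$. The margin of [3] is

$$\varepsilon_*=\max\{\varepsilon:\ G_{\rm ray}\alpha=0,\ \mathbf 1^\top\alpha=1,\ \alpha\ge\varepsilon\mathbf 1\}\le (NL)^{-1}. \tag{2}$$

A *closure grasp* has $\operatorname{rank}G_{\rm ray}=6$ and $\varepsilon_*>0$.

**Twists.** Suppose a nonzero twist $(\omega,a)\in\mathbb R^6$ is orthogonal to every normal wrench of $\mathcal B$. Then the field $a+\omega\times\rho$ is tangent to the compact boundary. Its orbits there are bounded, so it generates rotations about a line, and $\mathcal B$ is a solid of revolution.

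**Ranks.** If each vector of a basis is a limit of linear combinations of a varying finite family, then the family eventually spans. Most rank claims below are verified in this way.

### 2.2 Support function, width and torque

For $n\in S^2$ let

$$h(n)=\max_{\rho\in\mathcal B}n\cdot\rho,\qquad W(n)=h(n)+h(-n)$$

be the support function and the width. Gradients, Hessians and distances are taken on $S^2$. A set or function on $S^2$ is *axisymmetric* if it is invariant under all rotations about some axis.

The *torque* of a function $F$ is $\tau_F(n)=n\times\nabla F(n)$. Write $\mathcal L_\omega F(n)=dF(\omega\times n)$. Then $\omega\cdot\tau_F=\mathcal L_\omega F$, and differentiation gives

$$d\tau_F(v)=v\times\nabla F+n\times\operatorname{Hess}F[v],\qquad d\tau_F(\omega\times n)=\omega\times\tau_F+\tau_{\mathcal L_\omega F}. \tag{3}$$

If $P(y_1,\dots,y_k)$ is invariant under simultaneous rotations, then

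$$\sum_j y_j\times\nabla_jP=0. \tag{4}$$

A direction $n$ is *regular* if each of the heights $\pm n\cdot\rho$ has a unique and nondegenerate maximum on $\partial\mathcal B$. All directions of an ovaloid are regular. By the implicit function theorem, the regular directions form an open set on which $h$ is smooth and the maximizer is $\rho(n)=\nabla h+hn$. The wrench at this point satisfies

$$w(n)=(\tau_h(n),-n),\qquad w(n)+w(-n)=(\tau_W(n),0). \tag{5}$$

**Lemma 2.1.** *If a smooth function $\psi$ satisfies $W\le\psi$ near $n$, with equality at $n$, then $n$ is regular.*

*Proof.* Let $\rho_\pm$ maximize $\pm n\cdot\rho$. For $m$ near $n$,

$$0\le h(m)-m\cdot\rho_+\le\psi(m)+m\cdot(\rho_--\rho_+).$$

The right side is smooth, nonnegative and zero at $n$, hence $O(|m-n|^2)$. Thus $h(m)\le m\cdot\rho_++r(1-m\cdot n)$ on $S^2$ for large $r$. This places $\mathcal B$ in a ball that touches it at $\rho_+$ with normal $n$, so the maximum is unique and nondegenerate. The same argument applies to $-n$. ∎

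## 3 Balanced Jaw Pairs

Throughout this section $F=W$; for an ovaloid, $F=-W$ is also allowed. Let $\tau=\tau_F$, and let $K$ be the set of maximizers of $F$. Both $F$ and $\tau$ are even.

**Definition 3.1.** Four regular directions $n_j$ are *balanced* if $\sum_j\tau(n_j)=0$. They form a *closing quadruple* if, in addition, the $n_j$ span $\mathbb R^3$ and the $\tau(n_j)$ span $\mathbb R^3$.

By (5), the contacts $\rho(\pm n_j)$ of a closing quadruple satisfy (1): the pair sums span the moments, and the normals span the forces. The four torques are distinct and $\tau$ is even, so the eight contacts are distinct.

### 3.1 An asymmetric set of maximizers

The first lemma is an analogue, for arbitrary compact subsets of the sphere, of the planar four-finger theorem in [5].

**Lemma 3.2.** *Suppose $K$ is not axisymmetric. There are points $z_1,\dots,z_4\notin K$, with nearest points $x_j\in K\setminus\{-z_j\}$, with the following property. For $\delta_j=\operatorname{dist}(z_j,\cdot)$, the vectors $u_j=\tau_{\delta_j}(x_j)$ span $\mathbb R^3$ and satisfy $\sum_j\alpha_ju_j=0$ with all $\alpha_j>0$.*

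*Proof.* The Lipschitz function $\delta_K=\operatorname{dist}(\cdot,K)$ has a torque $u(z)$ almost everywhere, and $u=0$ almost everywhere on $K$. Let $z\notin K$ be a point of differentiability, with nearest point $x$. Since $\operatorname{dist}(\cdot,x)$ touches $\delta_K$ from above at $z$, we have $x\ne-z$ and $|u(z)|=1$. By (4), $u(z)=-\tau_{\operatorname{dist}(z,\cdot)}(x)$. Call these vectors $u(z)$ *values*. It suffices to find four values of rank three with a positive null combination. Suppose there are none.

For $\omega\ne0$, the function $\omega\cdot u=\mathcal L_\omega\delta_K$ has integral zero. It does not vanish almost everywhere, because $K$ is not axisymmetric. Hence the values positively span $\mathbb R^3$, even after a null set of points $z$ is discarded. Since $u(z)\perp z$, the values on any one line through the origin come from a null set.

Fix a finite positively spanning set $Q$ of values. For each value $u$, the vector $-u$ is a positive combination of independent members of $Q$, and by our supposition there are at most two of them. The values therefore lie in finitely many planes. One of these, $\Pi$, contains the values of a set of positive measure.

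Choose nonparallel values $a,b$ on opposite sides of $\Pi$, and a positive combination $c\in\Pi\setminus\{0\}$ of them. Choose $Q$ anew, avoiding $\mathbb Rc$. Then choose a value $u\in\Pi$ outside $\mathbb Rc$ and outside every subspace other than $\Pi$ that is spanned by at most two members of $Q$. Now $-u$ is a positive combination of two members $q_1,q_2$ that span $\Pi$. Thus $u,q_1,q_2$ positively span $\Pi$, and none lies on $\mathbb Rc$. So $-c$ is a positive combination of two independent vectors among them. These two, together with $a$ and $b$, contradict the supposition. ∎

**Lemma 3.3.** *If $K$ is not axisymmetric, a closing quadruple exists.*

*Proof.* Take $x=(x_1,\dots,x_4)$ from Lemma 3.2 and set $\Delta(y)=\sum_j\alpha_j\delta_j(y_j)$. The $x_j$ are not all parallel, since $u_j\perp x_j$. Hence the rotation orbit $\mathcal O$ of $x$ in $(S^2)^4$ is free. For $y$ near $\mathcal O$, let $R(y)x$ be the nearest point of $\mathcal O$, and define the smooth invariant function

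$$P(y)=\Delta\bigl(R(y)^{-1}y\bigr)+C\operatorname{dist}(y,\mathcal O)^2.$$

The differential $d\Delta(x)$ annihilates $T_x\mathcal O$, because $\sum_j\alpha_ju_j=0$. Therefore $dP(x)=d\Delta(x)$, and $x$ is a KKT point, with positive multipliers $\alpha_j$, of

$$\min P(y)\quad\text{subject to}\quad\delta_j(y_j)\ge\delta_j(x_j),\quad j=1,\dots,4.$$

The critical subspace $\bigcap_j\ker d\delta_j$ meets $T_x\mathcal O$ only at zero, because the $u_j$ span. For large $C$ the Lagrangian Hessian is thus positive definite on it, so $x$ is a strict local minimizer. The feasible set contains $K^4$. Fix a closed ball $\mathcal N$ about $x$ such that $x$ is the only minimizer of $P$ on $K^4\cap\mathcal N$.

Maximize $\sum_jF(y_j)-\kappa P(y)$ over $\mathcal N$, with $\kappa>0$. Comparison with $x$ shows that every maximizer satisfies $P(y)\le P(x)$ and $\sum_jF(y_j)\ge4\max F-O(\kappa)$. All maximizers therefore tend to $x$ as $\kappa\to0$. For small $\kappa$ they are interior, their components are regular by Lemma 2.1, and stationarity gives

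$$\tau(y_j)=\kappa\,y_j\times\nabla_jP(y)=\kappa\,(\alpha_ju_j+o(1)).$$

Fix $\kappa$ so small that these torques span $\mathbb R^3$ at every maximizer.

Now add $\eta\log\det\sum_jy_jy_j^\top$ to the objective, with $\eta>0$. The logarithm is invariant, bounded above and finite on a dense set. As $\eta\to0$, the new maximizers thus accumulate only at old ones. For small $\eta$ they are interior and regular, and their torques still span. Their directions span because the logarithm is finite. They are balanced by stationarity and (4). ∎

### 3.2 Pairs under tension

Call a circle of regular directions with unit axis $\nu$ *invariant* if $\mathcal L_\nu F$ and its differential vanish on it. In particular, $F$ is constant on such a circle.

**Lemma 3.4.** *Suppose there is no closing quadruple. Suppose a closed cap $\mathcal D$ of radius less than $\pi/2$ meets $K$, while its boundary does not. Then for every $\delta>0$ there is an invariant circle on which $\tau\ne0$ and $F>\max F-\delta$.*

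*Proof.* By Sard's theorem, choose a small regular value $\kappa>0$ of $|\tau|$ on the set of regular directions. Let $M$ be the set of maximizers on $\mathcal D\times\mathcal D$ of

$$E(y_1,y_2)=F(y_1)+F(y_2)+\kappa\operatorname{dist}(y_1,y_2).$$

On $M$ we have $F(y_i)\ge\max F-\pi\kappa$. So for small $\kappa$ the set $M$ is interior and $F(y_i)>\max F-\delta$.

A diagonal point $(y_1,y_1)\in M$ would give $F\le F(y_1)-\kappa\operatorname{dist}(\cdot,y_1)$ nearby. This is impossible, since $F$ is either smooth or a support function. Hence $y_1,y_2$ are distinct, and regular by Lemma 2.1. Stationarity reads

$$\tau(y_1)=-\tau(y_2)=\kappa\,b(y),\qquad b(y)=\frac{y_1\times y_2}{|y_1\times y_2|}. \tag{6}$$

By (3), a nonzero vector in $\ker d\tau(y_i)$ would be parallel to $\nabla F$ and annihilated by $\operatorname{Hess}F$. This would give $d|\tau|=0$. Thus the image $T_i$ of $d\tau(y_i)$ is a plane. Moreover $T_i\ne b^\perp$, again because $d|\tau|\ne0$.

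*Step 1: $T_1=T_2$.* Otherwise the images of $T_1,T_2$ in $\mathbb R^3/\mathbb Rb$ are nonzero and together span it. Generic tangent vectors $v_i$ at $y_i$ then satisfy

$$\det\bigl(b,d\tau(v_1),d\tau(v_2)\bigr)\ne0,\qquad v_1\cdot b\ne0.$$

Since $T_1+T_2=\mathbb R^3$, the implicit function theorem gives points $y_i(r)\to y_i$ as $r\to0$ for which the four directions $y_i(r)\pm rv_i$, formed in charts, are balanced. For small $r\ne0$ the two displayed conditions make them a closing quadruple.

*Step 2: $M$ lies locally on a curve.* Let $\nu$ be a unit normal of $T_1=T_2$, called the axis of $y$. Then $\nu\nparallel b$, and $d(\mathcal L_\nu F)=0$ at $y_1$ and $y_2$. Consider the set of pairs

$$\mathcal C_\nu=\{z:\ \tau(z_1)+\tau(z_2)\in\mathbb R\nu,\quad\tau(z_1)\cdot b(z)=\kappa\}\supseteq M.$$

At $y$, the first condition has rank two in $z_2$. The second has the nonzero differential $d|\tau|(y_1)$, which involves only $z_1$. So $\mathcal C_\nu$ is a smooth curve near $y$. By (3), $d\tau(\nu\times y_i)=\nu\times\tau(y_i)$, so the curve is tangent at $y$ to the rotation of the pair about $\nu$.

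Along $\mathcal C_\nu$ write $\tau(z_1)+\tau(z_2)=\gamma\nu$ and $l=\operatorname{dist}(z_1,z_2)$. The velocity decomposes uniquely as $\dot z_1=(\Omega-\dot l\,b)\times z_1$, $\dot z_2=\Omega\times z_2$. Hence

$$\dot E=\tau(z_1)\cdot(\Omega-\dot l\,b)+\tau(z_2)\cdot\Omega+\kappa\dot l=\gamma\,\nu\cdot\Omega. \tag{7}$$

*Step 3: every smooth arc in $M$ is part of a rotation orbit.* Let $y(t)$ be such an arc, with axis $\nu(t)$, and put $s(t)=\tau(y_1(t))$. By Step 2, $s'$ is a nonzero multiple of $\nu\times s$, and it suffices to prove $\nu'=0$. If this fails, one of two cases occurs.

*(a) On some interval, $\nu'\ne0$ and $\nu\cdot s\equiv0$.* Then $\nu'$ is orthogonal to $\nu$ and $s$, hence parallel to $s'$. So $\nu\cdot s''=-\nu'\cdot s'\ne0$. Take nearby parameters $t_0\ne t_1$, indicate them by subscripts, and put $q=\nu_0\times\nu_1$. Taylor's formula gives

$$\det(s_0,s_1,q)=-(s_0\cdot\nu_1)(s_1\cdot\nu_0)\ne0.$$

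The tangent planes $\nu_0^\perp,\nu_1^\perp$ are distinct and both contain $q$. The sum of four torques is therefore a submersion at $(y(t_0),y(t_1))$. Its zero set contains a curve through this point along which the first pair has torque sum $rq+o(r)$. For small $r\ne0$ the torques span. The directions span because the two pairs span $s_0^\perp$ and $s_1^\perp$. This is a closing quadruple.

*(b) At some parameter, $\nu'\ne0$ and $\nu\cdot s\ne0$.* Write the images of $\tau$ near $y_1$ and of $-\tau$ near $y_2$ as graphs

$$s+g+m_i(g)\nu,\qquad g\in\nu^\perp,\quad i=1,2,$$

where $m_i(g)=O(|g|^2)$ has Hessian $Q_i$ at zero. The graphs are tangent to each other along $s(t)$, so $Q_1s'=Q_2s'=-\nu'\ne0$. Either the two quadratic forms have the same nonzero value at $s'$, or both are indefinite. In each case they take a common sign on nonempty open sets. Choose independent $v_1,v_2$ with $Q_1[v_1,v_1]=Q_2[v_2,v_2]\ne0$ and $b\cdot d\tau(y_1)^{-1}v_1\ne0$.

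For small $r$, the intermediate value theorem gives $\lambda=1+o(1)$ with

$$m_1(rv_1)+m_1(-rv_1)=m_2(\lambda rv_2)+m_2(-\lambda rv_2).$$

The four corresponding directions are balanced and span $\mathbb R^3$. Their torques span because $s,v_1,v_2$ are independent. This is again a closing quadruple.

*Step 4: $M$ contains a full orbit.* Fix $y\in M$ with axis $\nu$, and let $R_t$ be the rotation about $\nu$ by the angle $t$. Let $J$ be the component of $0$ in $\{t:R_ty\in M\}$. By Step 2, the axis is $\pm\nu$ throughout $J$.

Suppose $J=[t_-,t_+]$ is bounded, possibly a point. Continue the parametrization along $\mathcal C_\nu$ past both ends. On $J$ we have $\Omega=\nu$ and $\gamma=0$. By Step 3, $E$ is not constant on any interval adjoining $J$. Since $E$ is maximal on $J$, equation (7) shows that $\gamma$ takes positive values just before $t_-$ and negative values just after $t_+$. So there are $t_1<t_-$ and $t_2>t_+$, arbitrarily close to $J$, with $\gamma(t_1)=-\gamma(t_2)\ne0$. The two pairs at these parameters form a balanced quadruple.

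The projections of $b$ and of $\tau(z_1)$ on $\nu^\perp$ are nonzero, and their polar angles have derivative one on $J$. From $t_1$ to $t_2$ each angle increases by slightly more than $t_+-t_-$, hence not by a multiple of $\pi$. For $b$, this shows that the four directions span. For $\tau(z_1)$, together with $\gamma(t_1)\ne0$, it shows that the torques span. This contradiction proves $J=\mathbb R$.

The orbit $R_ty_1$ is a circle, since $d\tau(\nu\times y_1)=\nu\times\tau(y_1)\ne0$. On it, $\mathcal L_\nu F$ has zero differential and mean zero. The circle is therefore invariant. ∎

### 3.3 Propagation of symmetry

**Lemma 3.5.** *Suppose an ovaloid has no closing quadruple and has an invariant circle on which $\tau\ne0$. Then $W$ is axisymmetric.*

*Proof.* Use polar coordinates $(\theta,\varphi)$ about the axis $\nu$ of the circle, and put $f=F_\varphi=\nu\cdot\tau$. At zeros of $f$,

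$$\tau(n)=\frac{F_\theta}{\sin\theta}\,\nu\times n. \tag{8}$$

On an invariant latitude $F_\theta$ is constant. On an invariant equator it is zero, because $F$ is even.

Let $Z$ be the largest closed zone of invariant latitudes containing the given circle, and suppose $Z\ne S^2$. After reversing $\nu$ if necessary, $Z$ ends at a circle $\theta=\theta_0$, and $f$ vanishes identically on no strip $\theta_0<\theta<\theta_1$. Since $f$ has mean zero on every latitude, both sets $U_\pm=\{\theta>\theta_0,\ \pm f>0\}$ accumulate on this circle. Let $A_\pm$ be their sets of accumulation points there, and let $\sigma=F_\theta(\theta_0)$.

*Case 1: $\sigma=0$.* By (8), $\tau(Z)$ contains a disk in $\nu^\perp$ centered at zero, of radius $r>0$ say. Choose $p_\pm\in U_\pm$ near the circle so that $f(p_+)=-f(p_-)$ is a regular value of $f$. Then $q=\tau(p_+)+\tau(p_-)$ lies in $\nu^\perp$, and $|q|<r/2$.

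We may assume $q\ne0$. Indeed, suppose $\tau$ had a constant value $\tau_0$ on the closed level curve of $f$ through $p_+$. That curve would be the great circle orthogonal to $\tau_0$, and $\mathcal L_{\tau_0}F=|\tau_0|^2>0$ all around it, which is impossible. So $p_+$ can be moved along the curve to change $q$ slightly.

Since $f$ is even, $p_+$ and $p_-$ are independent. Take a latitude of $Z$ on which $|\tau|=r/2$; it is not a great circle. On it choose $n_3\notin\operatorname{span}(p_+,p_-)$ with $\tau(n_3)\nparallel q$. Choose $n_4\in Z$ with $\tau(n_4)=-q-\tau(n_3)$. Then $(p_+,p_-,n_3,n_4)$ is a closing quadruple.

*Case 2: $\sigma\ne0$.* Replacing $F$ by $-F$, assume $\sigma>0$. Work in a strip about $\theta_0$ that misses the equator and on which $F_\theta>0$. It suffices to find balanced zeros $n_1,\dots,n_4$ of $f$ in this strip such that:

- $n_1$ is a limit of points with $f>0$, and $n_2$ is a limit of points with $f<0$;
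- $n_3,n_4$ have independent torques and lie on open latitude arcs on which $f=0$ and $F_\theta$ is constant.

Indeed, by (8) a positive combination of these $n_j$ is a nonzero multiple of $\nu$. A plane through the origin containing them would contain $\nu$ and make all four torques parallel. So the directions span. Now move $n_1,n_2$ slightly to obtain $f(n_1)=-f(n_2)>0$. The inverse function theorem restores the balance by sliding $n_3,n_4$ along their arcs. The result is a closing quadruple.

*(a) There are distinct points $a_\pm\in A_\pm$.* Put $n_2=a_-$. If $a_+$ is not opposite to $a_-$ on the circle, put $n_1=a_+$. Otherwise let $n_1$ be a boundary point of $U_+$ near $a_+$ with a different longitude. Such a point exists. If it did not, then on each side of the meridian near $a_+$ the set $U_+$ would be both open and closed. It would be empty there because it misses the circle, contradicting $a_+\in A_+$.

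In either situation $0<|\tau(n_1)+\tau(n_2)|<2\sigma$. Two points $n_3,n_4$ of the circle $\theta=\theta_0$, with independent torques, balance this sum.

*(b) $A_+=A_-=\{a\}$.* Place $a$ at $\varphi=0$ and fix a small $\eta>0$. On a thin strip $\theta_0\le\theta\le\theta_1$ we have $F=k(\theta)$ for $\eta\le|\varphi|\le\pi$. Put $g=F-k$.

If $g\ge0$ on this strip, take an interior latitude on which $g\not\equiv0$. Let $n_1,n_2$ be the left and right endpoints of a component of $\{g>0\}$ on it. They are distinct minimizers of $g$, so $F_\theta=k'(\theta)$ at both.

Otherwise the Lipschitz function $m(\theta)=\min_\varphi g$, which vanishes at $\theta_0$, satisfies $m<0$ and $m'<0$ at some interior $\theta$. Let $n_2,n_1$ be the left and right endpoints, possibly equal, of a component of the set of minimizers on that latitude. At both points $g_\theta=m'$, so $0<F_\theta<k'(\theta)$.

In both situations $n_1,n_2$ have the first required property, and $|\tau(n_1)+\tau(n_2)|<2k'(\theta)$. For small $\eta$ and a thin strip, this sum is close to $2\tau(a)$ and $k'(\theta)$ is close to $\sigma$. The sum is therefore balanced by two distinct points $n_3,n_4$ of the same latitude near $\varphi=\pi$, which have the second property.

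Every case yields a closing quadruple. Hence $Z=S^2$. ∎

## 4 Ovaloids of Axisymmetric Width

An ovaloid can have axisymmetric width without being a solid of revolution. The missing wrench directions must then come from the odd part of $h$.

### 4.1 Nonconstant width

**Proposition 4.1.** *If an ovaloid is not a solid of revolution and $W$ is axisymmetric and nonconstant, then it has a uniform closure grasp with eight contacts.*

*Proof.* Let $\nu$ be the axis of $W$, and put $\tau=\tau_W$ and $g=\mathcal L_\nu h$. The function $g$ is odd. It is not linear, since $g=a\cdot n$ would make the twist $(\nu,a)$ orthogonal to all wrenches.

The torque $\tau$ lies in $\nu^\perp$ and vanishes at the poles and on the equator. Let $\Gamma$ be a latitude on which $|\tau|$ is maximal. Any three distinct points $n_1,n_2,n_3\in\Gamma$ are independent, and their torques span $\nu^\perp$. Let $\ell$ be the linear function that agrees with $g$ at these points.

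Suppose some $n_4$ balances such a triple and has $g(n_4)\ne\ell(n_4)$. By oddness, the eight directions $\pm n_j$ are distinct. A twist $(\omega,a)$ orthogonal to their wrenches has $\omega=c\nu$ by (5). Then $c\,g(n_j)=a\cdot n_j$ for $j=1,\dots,4$, which forces $c=0$ and $a=0$. So (1) holds.

Suppose instead that $g(n_4)=\ell(n_4)$ for all such quadruples. An equilateral triple on $\Gamma$ is balanced by a pole and by every point of the equator. Hence all equilateral triples have the same interpolant $\ell$, and $g=\ell$ on $\Gamma$. An arbitrary direction $n$ is balanced by a triple on $\Gamma$ with longitudes $\varphi,\varphi\pm\beta$, because $1+2\cos\beta$ covers $[0,1]$ for $\pi/2\le\beta\le2\pi/3$. Thus $g=\ell$ everywhere, a contradiction. ∎

### 4.2 Constant width

For constant width, $w(-n)=-w(n)$, so four jaw pairs have rank at most four. We use two small opposing triangles and one nearly opposite pair.

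**Proposition 4.2.** *If an ovaloid of constant width is not a solid of revolution, then it has a uniform closure grasp with eight contacts.*

*Proof.* **Location of the triangles.** Let $A$ be the trace-free part of $\operatorname{Hess}h$. It vanishes somewhere, because $S^2$ carries no line field. It does not vanish everywhere, because $\mathcal B$ is not a ball. Choose $x$ with $d|A|^2(x)\ne0$, and use normal coordinates at $x$.

The five vectors $\partial_iw(x)$ and $\partial_i\partial_kw(x)$, $i\le k$, are independent. Equivalently, the functions $\mathcal L_\omega h-a\cdot n$ realize every gradient and Hessian at $x$. To see this, note that linear functions supply all gradients and all scalar Hessians. The trace-free Hessian of $\mathcal L_\omega h$ is the Lie derivative $\mathcal L_\omega A$. For $\omega=x$ it is nonzero and orthogonal to $A(x)$. For a suitable other $\omega$, we have $2\langle\mathcal L_\omega A,A\rangle=\mathcal L_\omega|A|^2\ne0$ at $x$.

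**Location of the pair.** Let $\xi\ne0$ be orthogonal to these five vectors. The function $f=\xi\cdot w$ is odd and not identically zero, so the open set $U=\{f\ne0,\ df\ne0\}$ is nonempty. Put $T=\operatorname{span}(w,\partial_1w,\partial_2w)(x)$.

Suppose $w(U)\subset T$. The force component is injective on $T$, so the multiples of $w(U)$ would fill an open subset of $T$. The scalar product of moment and force vanishes on every $w(n)$, and so it would vanish on $T$. By (3), however, its value at $dw(x)[v]$ is $-v\cdot(x\times Av)$, which is nonzero unless $v$ is an eigenvector of $A(x)$. We can therefore choose $y\in U\setminus\{\pm x\}$ with $w(y)\notin T$.

Let $V=T+\mathbb Rw(y)$. Since $f(y)\ne0$, the map

$$S\longmapsto\sum_{i,k}S_{ik}\,\partial_i\partial_kw(x)\pmod V \tag{9}$$

takes the symmetric $2\times2$ matrices onto the plane $\mathbb R^6/V$. Its kernel is a line. After a linear change of coordinates, a generator of the kernel has nonzero trace. Then (9) is onto already on the trace-free matrices.

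**Balance.** Take a curve $y(s)$ with $y(0)=y$ and $(f\circ y)'(0)\ne0$. For $p_1,\dots,p_6\in\mathbb R^2$ and $s\in\mathbb R$, consider

$$\sum_{i=1}^6(-1)^iw(tp_i)+w\bigl(y(t^3s)\bigr)-w(y)=0, \tag{10}$$

where $tp_i$ denotes the direction with these coordinates. Expand (10) in the basis formed by the first derivatives at $x$, the second derivatives at $x$, and $(w\circ y)'(0)$. Divide the three groups of components by $t$, $t^2$ and $t^3$, respectively.

The resulting system is smooth at $t=0$. There it states that the triangles $p_1p_3p_5$ and $p_2p_4p_6$ have equal first and second moments, and that $s$ equals a fixed cubic polynomial in the $p_i$. The regular hexagon $p_i^0=(\cos\varphi_i,\sin\varphi_i)$, $\varphi_i=i\pi/3$, gives a solution. The derivative in $(p,s)$ is onto, because affine deformations of one triangle vary its five moments freely. The implicit function theorem yields solutions of (10) with $p_i\to p_i^0$ and $s$ bounded as $t\to0$. Since $w$ is odd, for small $t\ne0$ equation (10) is a vanishing sum of the wrenches at eight distinct contacts.

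**Rank.** Every vector of $V$ is a limit of combinations of these wrenches. Next take $c_i^0=\cos2\varphi_i$ or $c_i^0=\sin2\varphi_i$. Then $\sum_ic_i^0=0$ and $\sum_ic_i^0p_i^0=0$, and the two matrices $\sum_ic_i^0p_i^0p_i^{0\top}$ span the trace-free matrices. The vectors $(1,p_i^0)$ span $\mathbb R^3$, so there are $c_i\to c_i^0$ with $\sum_ic_i=0$ and $\sum_ic_ip_i=0$. By (9), the two limits of $t^{-2}\sum_ic_iw(tp_i)$ span $\mathbb R^6/V$. The rank is therefore six for small $t\ne0$. ∎

## 5 Existence and Sharpness

**Theorem 5.1 (Eight equal forces).** *A smooth solid has a uniform closure grasp with eight contacts under either of the following conditions.*

1. *It is an ovaloid and not a solid of revolution.*
2. *For some $\delta>0$, no level set $\{W=c\}$ with $c>\max W-\delta$ contains a circle.*

*Proof.* Suppose there is no closing quadruple, since otherwise we are done.

Under condition 2, Lemma 3.3 shows that the set of maximizers of $W$ is axisymmetric. It contains no circle, so it consists of two poles. Lemma 3.4, applied to a small cap about one of them, contradicts condition 2.

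Under condition 1, Proposition 4.2 covers constant width. For nonconstant width, the sets of maximizers and of minimizers of $W$ are disjoint, and both are axisymmetric by Lemma 3.3. Any two great circles meet, so one of the two sets misses its own equator. Choose $F=\pm W$ so that this set is $K$. Since $K=-K$, a cap slightly smaller than a hemisphere satisfies the hypothesis of Lemma 3.4. Lemma 3.5 then shows that $W$ is axisymmetric, and Proposition 4.1 applies. ∎

In words, an ovaloid that has any frictionless closure grasp has one with eight equal forces.

**Proposition 5.2 (Sharpness).** *For every $0<r<\pi/2$ there is an ovaloid, not of revolution, on which every frictionless closure grasp, with any number of contacts, has*

$$L\varepsilon_*\le\frac1{4(1+\cos r)}.$$

*If $\cos r>3/4$, it has no uniform closure grasp with fewer than eight contacts.*

*Proof.* Let $\psi$ be smooth, not axisymmetric, and supported in the cap of radius $r$ about $e_3$. For small $t\ne0$, the function $h=1+t\psi$ has $\operatorname{Hess}h+hI\succ0$, so it is the support function of an ovaloid [8, Section 2.5]. Outside the cap, $w(n)=(0,-n)$. A twist $(\omega,a)$ orthogonal to all wrenches thus has $a=0$ and $\mathcal L_\omega\psi=0$, so it vanishes. The body is not of revolution.

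Let $\alpha_j>0$ be balancing contact weights of a closure grasp, with sum one. The nonzero moments span $\mathbb R^3$ and have a positive null combination, so at least four normals lie in the cap. If the normals in the cap carry total weight $m$, force balance along $e_3$ gives $m\cos r\le1-m$. The smallest weight is at most $m/4$, which proves the bound. For $\cos r>3/4$ the bound is less than $1/7$, whereas a uniform grasp with $N$ contacts has $L\varepsilon_*=1/N$. ∎

**Corollary 5.3 (The guaranteed margin).** *For every $\mu_f\ge0$ and $L\ge3$, the grasp of Theorem 5.1 satisfies*

$$\varepsilon_*=\frac1{8L},\qquad G_{\rm ray}G_{\rm ray}^\top\succeq L\sum_{j=1}^8w_jw_j^\top\succ0.$$

*For $\mu_f=0$, with $\mathcal B$ ranging over the ovaloids that are not solids of revolution,*

$$\inf_{\mathcal B}\ \sup_{\text{closure grasps of }\mathcal B}\varepsilon_*=\frac1{8L}.$$

*Proof.* The ray wrenches at contact $j$ sum to $Lw_j$. Hence $G_{\rm ray}\mathbf 1=0$, and the bound in (2) is attained. The Cauchy–Schwarz inequality, applied at each contact, gives the matrix inequality. The last claim follows from Proposition 5.2 as $r\to0$. ∎

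The margin computed for the box in [3] is thus exactly the margin that can be guaranteed on this class without friction.

## 6 Examples

**Nonconvex solids.** Let $\mathcal B$ be any smooth solid, and let $e_3$ maximize $W$, with value $D$. This direction is regular by Lemma 2.1. Extend $W$ homogeneously, and let $H$ be its Euclidean Hessian at $e_3$ restricted to $e_3^\perp$. It is the sum of the inverse shape operators at the two contact points, so $H\succ0$. Maximality gives $H\preceq DI$.

Compress $\mathcal B$ by $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,1)$ with $\lambda_i<1$ close to one, and put $\Lambda_0=\operatorname{diag}(\lambda_1,\lambda_2)$. The new width $W(\Lambda n)\le D|\Lambda n|$ is maximal only at $\pm e_3$. Its Hessian there is $\Lambda_0H\Lambda_0-DI\prec0$, and the eigenvalues are distinct when $\lambda_1^2H_{11}\ne\lambda_2^2H_{22}$. The level curves near the maximum then converge, after rescaling, to an ellipse that is not a circle. Hence arbitrarily small compressions of $\mathcal B$ satisfy condition 2 of Theorem 5.1.

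**Polyhedra.** Smoothness cannot simply be dropped. The only linear relation among the face normals of a tetrahedron has the face areas as coefficients. If two areas are incommensurable, no number of equal forces applied to the interiors of the faces is in equilibrium.

## 7 Conclusion

Eight equal frictionless forces hold every ovaloid that is not a solid of revolution. Both the number eight and the margin $(8L)^{-1}$ are optimal for this class. The existence result extends to nonconvex smooth solids under a condition on the level sets of the width.

Three limitations remain. The proof gives no algorithm. The rank bound is independent of friction but depends on the body. Finally, the question is open for smooth solids that are not of revolution and satisfy neither condition of Theorem 5.1.
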